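\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\mathrm{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{standing}{Standing Assumption}

\title{\bf Sharp rates for learning equilibria with personalized incentives\\
in quadratic nonmonotone games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-layer incentive scheme of Fabiani, Simonetto and Goulart for
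quadratic generalized Nash equilibrium problems with symmetric interactions.
Its average residual over $T$ rounds is known to be $O(T^{-1/2})$, plus terms
due to the coordinator's learning error. For the same algorithm and games, we
show that the worst-case rate is governed by the three most negative
eigenvalues of the game matrix, whatever the number of agents. The rate is
$T^{-2/3}$ with one negative eigenvalue, $1/(\sqrt T\log T)$ with two, and
$T^{-1/2}$ with three or more. The learning error enters only through its
mean. We construct games showing that each term of the bound is needed. On a
fixed polytope, we obtain the rate $1/T$ for any number of negative
eigenvalues, with an explicit constant.
\end{abstract}

\section{Introduction}
When the users of a power grid or a road network affect one another's costs
symmetrically, their game has a potential function. This function is often
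nonconvex, and it depends on private data. On the other hand, the users
frequently interact through a few aggregate quantities, such as a total load.
The nonconvexity is then confined to a few directions, even in a large
population.

Fabiani, Simonetto and Goulart \cite{FSG21} proposed a two-layer scheme for
quadratic generalized Nash equilibrium problems (GNEPs) with symmetric
interactions. A coordinator estimates the pseudo-gradient from noisy feedback
and issues personalized incentives, and the agents solve the resulting
regularized game. The main result \cite[Th.~1]{FSG21} bounds the average fixed
point residual over $T$ rounds by a term of order $T^{-1/2}$, plus multiples of
the mean and the root mean square of the reconstruction error. The journal
version \cite{FSG22} treats nonquadratic and time-varying games, and has the
same rate in the static case.

In this paper we keep the games (\S\ref{sec:setup}) and the algorithm
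(\S\ref{sec:alg}) of \cite{FSG21}, and obtain the following results.
\begin{enumerate}
\item[i)] Theorem~\ref{th:main} gives a dimension-free bound in terms of the
three most negative eigenvalues of the game matrix (\S\ref{sec:main}). It
yields the rate $T^{-2/3}$ with one negative eigenvalue and $1/(\sqrt T\log T)$
with two. For every game, it removes the root mean square of the error.
\item[ii)] Theorem~\ref{th:poly} gives the rate $1/T$, plus the mean error, for
every game with a polyhedral feasible set. This covers the numerical examples
of \cite{FSG21}.
\item[iii)] Theorem~\ref{th:lower} matches the spectral term of
Theorem~\ref{th:main} up to an absolute constant, for all values of the
eigenvalues and all horizons (\S\ref{sec:lower}). In particular, with three or
more negative eigenvalues, $T^{-1/2}$ cannot be improved uniformly over feasible
sets. Proposition~\ref{prop:log} shows that the other two terms are needed too.
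\end{enumerate}

The scheme is an inexact proximal point method in a variable metric, so the
closest results come from nonconvex optimization. The order $T^{-1/2}$ is sharp
for general difference-of-convex iterations \cite{AKZ,GT}. For quadratic
programs on polyhedra, error bounds give linear convergence with exact steps
\cite{LT,CLY} or geometrically decaying errors \cite{HTP}. For semialgebraic or
definable problems, there are length estimates \cite{Josz} and asymptotic
guarantees under persistent errors \cite{BLMP}. These rely on error bound or
{\L}ojasiewicz constants of the instance, which do not appear in our bounds.
Search methods can exploit a small number of negative eigenvalues \cite{Vav} or
a small dimension \cite{BM}. Here the algorithm is unchanged and does not use
the negative eigenspace. To our knowledge, the dependence of its rate on the
negative spectrum has not been determined before.

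Our proofs build on several earlier ideas. Bounding the length of a descent
curve level by level is the talweg method \cite{DK,BDLM}, and measuring
near-critical values is the subject of Yomdin's quantitative Sard theory
\cite{Yom}. The planar estimate in Lemma~\ref{lem:plane} is a quantitative
relative of the Morse--Sard theorem in \cite{PZ}. The lower bounds combine
Peano-type arcs with gaps, in the spirit of Whitney \cite{Whi}, with the
interpolation viewpoint of \cite{THG} and the geometric spectra used in
\cite{GBR}.

\subsubsection*{Notation}
Norms are Euclidean or spectral, and $\log$ is the logarithm in base two. The
Lebesgue measure of a set $V$ is $|V|$, and $\mc N_\Omega$ is the normal cone
of a convex set $\Omega$. We write $f\lesssim g$, or $g\gtrsim f$, if
$f\le Cg$ for an absolute constant $C$.

\section{Mathematical problem setup}\label{sec:setup}
Each agent $i\in\mc I=\{1,\dots,N\}$ chooses $x^i$ in a compact convex set
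$\mc X_i\subseteq\R^{n_i}$ and incurs the cost
\[
J_i(x)=\tfrac12(x^i)^\top Q_ix^i+\Big(\sum_{j\ne i}C_{i,j}x^j+q_i\Big)^\top x^i,
\qquad Q_i=Q_i^\top .
\]
The profile $x\in\R^n$, $n=\sum_in_i$, must lie in
$\Omega=\{x\in\prod_i\mc X_i\mid Ax\le b\}$. We take $\Omega$ nonempty and let
$D>0$ bound its diameter.

\begin{definition}
A profile $x\in\Omega$ is an $\varepsilon$-generalized Nash equilibrium
($\varepsilon$-GNE) if no agent can lower its cost by more than $\varepsilon$
through a unilateral change that stays in $\Omega$. A GNE is a $0$-GNE.
\end{definition}

\begin{standing}
For all $i\ne j$, $C_{i,j}=C_{j,i}^\top$.
\end{standing}

The pseudo-gradient is then $G(x)=Qx+q$, where the symmetric matrix $Q$ has
blocks $Q_i$ and $C_{i,j}$. It is the gradient of the potential
$\theta(x)=\frac12x^\top Qx+q^\top x$. Let $\lambda_1\le\dots\le\lambda_n$ be the
eigenvalues of $Q$, and set
\[
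\ell_j\coloneqq\max\{-\lambda_j,0\}\quad(j\le n),\qquad \ell_j\coloneqq0\quad(j>n).
\]
The \emph{index} $k$ of the game is the number of negative eigenvalues. For
example, if $Q$ is a positive semidefinite block diagonal matrix plus a coupling
of rank $d$, as in aggregative games, then $k\le d$ for every $N$.

We measure stationarity by
$\sigma(x)\coloneqq\dist(0,G(x)+\mc N_\Omega(x))$ for $x\in\Omega$. The sublevel
sets of $\sigma$ are compact, because $\mc N_\Omega$ has a closed graph.
Moreover,
\begin{equation}\label{eq:lowerquad}
\theta(x')\ge\theta(x)-D\sigma(x)+\tfrac12(x'-x)^\top Q(x'-x)
\qquad\text{for all }x,x'\in\Omega .
\end{equation}
Apply \eqref{eq:lowerquad} to unilateral changes. If every $Q_i\succeq0$, it
shows that $x$ is a $D\sigma(x)$-GNE. Without this condition, our results
concern stationarity only, as does \cite[Th.~1]{FSG21}.

\section{The two-layer learning procedure}\label{sec:alg}
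\subsection{The algorithm}
We recall Algorithm~1 of \cite{FSG21}. Fix $x_0\in\Omega$, positive gains
$c_t\ge2\ell_1$, and step-sizes $\xi_t\in[0,1/c_t)$.

\medskip\noindent\textbf{Algorithm 1.} At each round $t\ge1$:
\begin{itemize}
\item[$\bullet$] The coordinator forms an estimate
$\hat G_{t-1}=G(x_{t-1})+\epsilon_{t-1}$ from past feedback.
\item[$\bullet$] It sets $x_t^+=x_{t-1}+\xi_t\hat G_{t-1}$ and adds the incentive
$\frac{c_t}2\|x^i-(x_t^+)^i\|^2$ to the cost of agent $i$.
\item[$\circ$] The agents compute the variational GNE $x_t$ of the extended
game, defined by $0\in G(x_t)+c_t(x_t-x_t^+)+\mc N_\Omega(x_t)$.
\item[$\bullet$] The coordinator collects $x_t$ and noisy cost measurements.
\end{itemize}
The point $x_t$ exists and is unique, since $Q+c_tI\succ0$. We write
$\Delta_t\coloneqq x_t-x_{t-1}$ for the fixed point residual.

\begin{assumption}\label{ass:err}
For a given $\delta\in(0,1]$, there are a time $\bar t$ and a nonincreasing
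function $\err$ such that, with probability at least $1-\delta$,
$\|\epsilon_t\|\le\err(t)$ for all $t\ge\bar t$.
\end{assumption}

This is the form in which \cite[Assumption~1]{FSG21} is used there, and it
allows a constant $\err$. We shift time so that $\bar t=0$ and work on the event
in Assumption~\ref{ass:err}. All our arguments are deterministic on that event.

\subsection{Effect of the personalized incentives}
Fix a horizon $T\ge1$. With $t$ ranging over $\{1,\dots,T\}$, define
\begin{gather*}
\tau_t\coloneqq\frac1{c_t}-\xi_t,\qquad S\coloneqq\sum_t\tau_t,\qquad
\underline\tau\coloneqq\min_t\tau_t,\qquad \bar\tau\coloneqq\max_t\tau_t,\qquad
\chi\coloneqq1+\|Q\|\max_t\xi_t,\\
w_t\coloneqq\max_{t\le j\le T}\frac{\xi_j\,\err(j-1)}{\tau_j},\qquad
E\coloneqq\sum_t\tau_tw_t .
\end{gather*}
The sequence $(w_t)$ is nonincreasing. If $c_t\xi_t$ is nonincreasing, for
instance constant, then $E=\sum_t\xi_t\err(t-1)$. Also, $\chi\le2$ whenever
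$c_t\ge\|Q\|$ for all $t$. The next lemma shows that $\tau_t$ acts as a proximal
step-size.

\begin{lemma}\label{lem:step}
The point $x_t$ is the unique solution in $\Omega$ of
\begin{equation}\label{eq:incl}
0\in\tau_tG(x_t)+(I+\xi_tQ)\Delta_t-\xi_t\epsilon_{t-1}+\mc N_\Omega(x_t).
\end{equation}
Furthermore,
\begin{align}
\sigma(x_t)&\le\chi\|\Delta_t\|/\tau_t+w_t,\label{eq:slope}\\
\theta(x_{t-1})-\theta(x_t)&\ge\frac{\|\Delta_t\|^2}{2\tau_t}-w_t\|\Delta_t\|
\ge-\frac{\tau_tw_t^2}2.\label{eq:descent}
\end{align}
\end{lemma}
\begin{proof}
Divide the inclusion defining $x_t$ by $c_t$ and substitute
$G(x_{t-1})=G(x_t)-Q\Delta_t$. This gives \eqref{eq:incl}. Hence
\[
g_t\coloneqq\big(\xi_t\epsilon_{t-1}-(I+\xi_tQ)\Delta_t\big)/\tau_t
\in G(x_t)+\mc N_\Omega(x_t),
\]
which proves \eqref{eq:slope}. Since $x_{t-1}\in\Omega$, we have
$-G(x_t)^\top\Delta_t\ge-g_t^\top\Delta_t$. Therefore
\[
\theta(x_{t-1})-\theta(x_t)
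=-G(x_t)^\top\Delta_t+\tfrac12\Delta_t^\top Q\Delta_t
\ge\frac{\|\Delta_t\|^2+(\xi_t+\tau_t/2)\Delta_t^\top Q\Delta_t}{\tau_t}
-w_t\|\Delta_t\|.
\]
The first inequality in \eqref{eq:descent} follows from
$(\xi_t+\tau_t/2)\ell_1\le\ell_1/c_t\le1/2$. The second follows by minimizing
over $\|\Delta_t\|$.
\end{proof}

\section{Main results}\label{sec:main}
Summing \eqref{eq:descent} charges every step against the whole range of
$\theta$, and this leads to the rate $T^{-1/2}$. However, a short step ends at a
nearly stationary point. We will charge it only against the values that
$\theta$ takes near such points.

\subsection{Potential values at nearly stationary points}
For $s>0$, define the compact and possibly empty set
\[
V(s)\coloneqq\{\theta(x)\mid x\in\Omega,\ \sigma(x)\le5\chi s\}
+\big[0,\min\{Ds,4\bar\tau s^2\}\big].
\]

\begin{lemma}\label{lem:levels}
Let $s_*>0$ and
$\mc S\coloneqq\{2^js_*\mid j=1,2,\dots\}\cap(0,D/\underline\tau]$. Then
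\[
\sum_{t=1}^T\|\Delta_t\|\le4Ss_*+6E+2\sum_{s\in\mc S}\frac{|V(s)|}s .
\]
\end{lemma}
\begin{proof}
Put $\theta_t=\theta(x_t)$ and $s_t=\|\Delta_t\|/(4\tau_t)$. The rounds with
$s_t\le\max\{s_*,w_t\}$ contribute at most $4Ss_*+4E$. Since
$s_t\le D/(4\underline\tau)$, every other round lies in one of the classes
\[
\mc T_s\coloneqq\{t\mid s_t>w_t,\ s/2<s_t\le s\},\qquad s\in\mc S .
\]
For $t\in\mc T_s$, Lemma~\ref{lem:step} gives $\sigma(x_t)\le5\chi s$ and
$\theta_{t-1}-\theta_t\ge s_t\|\Delta_t\|$. In addition,
$s_t\|\Delta_t\|\le\min\{Ds,4\bar\tau s^2\}$. Thus the interval
$I_t=(\theta_t,\theta_t+s_t\|\Delta_t\|)$ is contained in both $V(s)$ and
$(\theta_t,\theta_{t-1})$.

Suppose $v\in I_t\cap I_{t'}$ with $t<t'$ in $\mc T_s$. Then
$\theta_t<v<\theta_{t'-1}$, so some round $j\in(t,t')$ has
$\theta_{j-1}\le v<\theta_j$. For this round, $w_j\le w_t\le s$. Applying this to
successive intervals that contain $v$, we get
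\[
\sum_{t\in\mc T_s}\mathbf 1_{I_t}(v)\le\mathbf 1_{V(s)}(v)
+\sum_{j:\,w_j\le s}\mathbf 1\{\theta_{j-1}\le v<\theta_j\}.
\]
Integrate over $v$, and use \eqref{eq:descent} and $|I_t|\ge s\|\Delta_t\|/2$.
This yields
\[
\sum_{t\in\mc T_s}\|\Delta_t\|\le\frac{2|V(s)|}s
+\sum_{j:\,w_j\le s}\frac{\tau_jw_j^2}s .
\]
For each $j$, the sum of $w_j/s$ over $s\in\mc S$ with $s\ge w_j$ is at most $2$.
Hence the last term sums over $\mc S$ to at most $2E$.
\end{proof}

To estimate $|V(s)|$, we need a packing bound in the plane. A plain comparison
of areas gives it without the logarithm.

\begin{lemma}\label{lem:plane}
Let $y_1,\dots,y_K$ lie in a planar rectangle with sides $a_1\ge a_2\ge1$, and
suppose that
\begin{equation}\label{eq:sep}
\|y_i-y_j\|^2\ge|i-j|\qquad\text{for all }i,j .
\end{equation}
Then $K\lesssim a_1a_2/\log^2(2a_2)$.
\end{lemma}
\begin{proof}
For a sequence of $4^m$ points satisfying \eqref{eq:sep}, let
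$d(y)=\min_i\|y-y_i\|$. Let $\Lambda_m$ be the infimum of
$4^{-m}|\{y\in\R^2\mid d(y)<2^m\}|$ over all such sequences, so that
$\Lambda_0=\pi$. We first show that $\Lambda_m\gtrsim(m+1)^2$.

Fix such a sequence and an integer $0\le p<m$. Split the indices into
$4^{m-p}$ consecutive blocks $B$ of length $4^p$, and define
\[
\varphi_B(y)\coloneqq\max\Big\{0,\ \max_{1\le i\le4^m}
\big(4^{p+2}-\dist(i,B)-4\|y-y_i\|^2\big)\Big\}.
\]
This function is Lipschitz with compact support. It is at least $4^p$ within
distance $2^p$ of $\{y_i\}_{i\in B}$. Hence
$\|\varphi_B\|_{L^2}\ge8^p\sqrt{\Lambda_p}$.

Suppose $\varphi_B(y)>0$. Let $i$ attain the inner maximum, put $r=\|y-y_i\|$,
and let $j=j(y)$ satisfy $\|y-y_j\|=d(y)$. By \eqref{eq:sep},
\[
|i-j|\le2r^2+2d(y)^2\le4r^2 .
\]
Maximality of $i$ gives $4r^2\le4d(y)^2+|i-j|$, and so $r\le\sqrt3\,d(y)$.
Consequently $\|\nabla\varphi_B(y)\|=8r\le14\,d(y)$ if the gradient exists. We
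also have
\[
d(y)\le r<2^{p+1},\qquad \dist(j,B)\le\dist(i,B)+4r^2<4^{p+2}.
\]
By the last inequality, at most $33$ blocks have $\varphi_B(y)>0$.

The Gagliardo--Nirenberg--Sobolev inequality states that
$\|\varphi\|_{L^2}\le\|\nabla\varphi\|_{L^1}$ for compactly supported Lipschitz
functions on $\R^2$ \cite[\S5.6]{Evans}. Summing it over the blocks gives
\[
4^m\sqrt{\Lambda_p}\le462\int_{\{d<2^{p+1}\}}2^{-p}d(y)\,\mathrm dy .
\]
For each $y$, the sum of $2^{-p}d(y)$ over all $p$ with $2^{p+1}>d(y)$ is at most
$4$. Summing over $p<m$ and taking the infimum over sequences, we obtain
\[
\Lambda_m\ge\frac1{1848}\sum_{p<m}\sqrt{\Lambda_p}.
\]
Since $\sum_{p<m}(p+1)\ge(m+1)^2/4$ for $m\ge1$, induction gives
$\sqrt{\Lambda_m}\ge(m+1)/7392$.

Now take the sequence in the statement, and choose $m$ with
$4^m\le a_2<4^{m+1}$. Form $\lfloor K/(5\cdot4^m)\rfloor$ consecutive runs of
$5\cdot4^m$ indices, and keep the first $4^m$ points of each run. By
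\eqref{eq:sep}, the $2^m$-neighbourhoods of the kept groups are disjoint. Each
has area at least $4^m\Lambda_m$, and all lie in a rectangle of area $9a_1a_2$.
Thus $K\le5\cdot4^m+45a_1a_2/\Lambda_m$. The claim follows from $4^m\le a_2$,
$\log^2(2a_2)\lesssim a_1$ and $\log(2a_2)\le3(m+1)$.
\end{proof}

\begin{lemma}\label{lem:measure}
Let $s>0$ and $\eta\coloneqq6\chi s/D$. Then
\[
|V(s)|\lesssim D^2\left(\eta+\sqrt{\ell_1\eta}
+\frac{\sqrt{\ell_1\ell_2}}{\log^2\big(2+\ell_2/(\ell_3+\eta)\big)}\right).
\]
\end{lemma}
\begin{proof}
Let $u_1,u_2$ be orthonormal eigenvectors for $\lambda_1,\lambda_2$, with $u_2=0$
if $n=1$. Define $\Pi x=(\sqrt{\ell_1}\,u_1^\top x,\sqrt{\ell_2}\,u_2^\top x)$, so
that $x^\top Qx\ge-\|\Pi x\|^2-\ell_3\|x\|^2$ for all $x$.

For each $v\in V(s)$, choose $x(v)\in\Omega$ with $\sigma(x(v))\le5\chi s$ and
$0\le v-\theta(x(v))\le Ds$. Put $\zeta=\eta+\ell_3$. Applying
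\eqref{eq:lowerquad} in both orders gives
\begin{equation}\label{eq:holder}
|v-v'|\le\zeta D^2+\|\Pi x(v)-\Pi x(v')\|^2\qquad\text{for all }v,v'\in V(s).
\end{equation}
We may assume $V(s)\ne\emptyset$. Let $v_1=\min V(s)$, and let $v_{i+1}$ be the
least element of $V(s)$ that is at least $v_i+2\zeta D^2$, as long as one exists.
If this produces $K$ values, then $|V(s)|\le2\zeta D^2K$.

By \eqref{eq:holder}, the points $y_i=\Pi x(v_i)/(D\sqrt\zeta)$ satisfy
\eqref{eq:sep}. They lie in a rectangle with sides $a_j=1+\sqrt{\ell_j/\zeta}$,
$j=1,2$. Lemma~\ref{lem:plane} therefore gives
$|V(s)|\lesssim D^2\zeta a_1a_2/\log^2(2a_2)$. Since $\ell_3\le\ell_2\le\ell_1$,
\[
\zeta a_1a_2\le(\sqrt\eta+2\sqrt{\ell_1})(\sqrt\eta+2\sqrt{\ell_2})
\le\eta+4\sqrt{\ell_1\eta}+4\sqrt{\ell_1\ell_2}.
\]
To conclude, use $\log(2a_2)\ge\max\{1,\frac12\log(2+\ell_2/\zeta)\}$.
\end{proof}

\subsection{Compact convex local sets}
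The negative spectrum enters our bound through the numbers
$\mu_j\coloneqq\ell_jS$, $j=1,2,3$. Define
\begin{equation}\label{eq:Psi}
\Psi\coloneqq\mu_1^{1/3}+\frac{(\mu_1\mu_2)^{1/4}}{\log(2+z)},
\qquad z\coloneqq\frac{\mu_2}{\mu_3+\mu_1^{1/3}},
\end{equation}
with $\Psi\coloneqq0$ if $\mu_1=0$.

\begin{theorem}\label{th:main}
Let $c_t\ge2\ell_1$, $c_t>0$ and $\xi_t\in[0,1/c_t)$ for all $t$, and let
Assumption~\ref{ass:err} hold. There is an absolute constant $C$ such that, with
probability at least $1-\delta$, Algorithm~1 satisfies, for all $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\|\Delta_t\|\le
\frac{C\chi D}T\left(\Psi+\log\frac{2S}{\underline\tau}\right)+\frac{6E}T .
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:levels} with $s_*=D\max\{1,\Psi\}/S$. Then
$4Ss_*\le4D(1+\Psi)$, and $\mc S$ has at most $\log(S/\underline\tau)$ elements.
It therefore suffices to prove
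\begin{equation}\label{eq:goal}
|V(s)|/s\lesssim\chi D\,(1+2^{-j/2}\Psi)\qquad\text{for }s=2^js_*,\ j\ge1 .
\end{equation}
If $\ell_1=0$, this is immediate from Lemma~\ref{lem:measure}. Otherwise, let
$\eta=6\chi s/D$ and $\rho=\eta S/\Psi\ge2^j$. Lemma~\ref{lem:measure} gives
\begin{equation}\label{eq:three}
\frac{|V(s)|}s\lesssim\chi D\left(1+\sqrt{\frac{\mu_1}{\rho\Psi}}
+\frac{\sqrt{\mu_1\mu_2}}{\rho\Psi\log^2(2+z')}\right),
\qquad z'\coloneqq\frac{\mu_2}{\mu_3+\rho\Psi}.
\end{equation}
As $\mu_1\le\Psi^3$, the second term in the bracket is at most $\Psi/\sqrt\rho$.

For the third term, we compare $z$ with $z'$. If $z\ge1$, then
\[
\mu_3+\mu_1^{1/3}=\mu_2/z\le\mu_2z^{-3/4},\qquad
(\mu_1\mu_2)^{1/4}\le\big((\mu_2/z)^3\mu_2\big)^{1/4}=\mu_2z^{-3/4}.
\]
Hence $\mu_3+\rho\Psi\le2\rho\mu_2z^{-3/4}$, that is, $z\le(2\rho z')^{4/3}$.
Whether or not $z\ge1$, it follows that $2+z\le(2\rho(2+z'))^2$, and so
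\[
\log(2+z)\le4\log(2\rho)\log(2+z').
\]
By \eqref{eq:Psi}, $\sqrt{\mu_1\mu_2}\le\Psi^2\log^2(2+z)$. The third term in
\eqref{eq:three} is thus at most
$16\Psi\log^2(2\rho)/\rho\lesssim\Psi/\sqrt\rho$. This proves \eqref{eq:goal}.
\end{proof}

For fixed $Q$ and constant parameters $c$, $\xi$, we have $S=\tau T$, and
\eqref{eq:main} becomes
\begin{equation}\label{eq:rates}
\frac1T\sum_{t=1}^T\|\Delta_t\|\le\frac{6\xi}T\sum_{t=0}^{T-1}\err(t)+D\cdot
\begin{cases}
O(T^{-1}\log T),&k=0,\\
O(T^{-2/3}),&k=1,\\
O\big(T^{-1/2}/\log T\big),&k=2,\\
O(T^{-1/2}),&k\ge3.
\end{cases}
\end{equation}
The implied constants do not depend on $q$, $x_0$ or $\Omega$.

The bound of \cite[Th.~1]{FSG21} contains both a $T^{-1/2}$ term, coming from
the initial potential gap, and a multiple of
$(T^{-1}\sum_t\err^2(t))^{1/2}$. The latter is also at least of order
$T^{-1/2}$ unless the errors vanish, so both had to be replaced to obtain
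\eqref{eq:rates}. Our constants involve $D$ and $\chi$ in place of the initial
gap. The earlier bound can therefore still be smaller on short horizons or
after a good initialization.

\begin{remark}
By \eqref{eq:slope}, $\sum_t\tau_t\sigma(x_t)\le\chi\sum_t\|\Delta_t\|+E$. For
constant parameters, the rates in \eqref{eq:rates} thus hold, up to constants,
for the average of $\sigma(x_t)$. If every $Q_i\succeq0$, they also hold for the
average of the largest gain available from a unilateral deviation.
\end{remark}

\begin{remark}
Theorem~\ref{th:main} extends to nonquadratic static potentials, as considered
in \cite{FSG22}. Suppose that $G=\nabla\theta$ is $L$-Lipschitz and that
$\theta(x)+\frac12x^\top Bx$ is convex on $\Omega$, where $B\succeq0$ has
eigenvalues $\ell_1\ge\ell_2\ge\cdots$. Set $\chi=1+L\max_t\xi_t$. Then
\eqref{eq:lowerquad} holds with $-B$ in place of $Q$. In the proof of
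Lemma~\ref{lem:step}, replace $Q\Delta_t$ by $G(x_t)-G(x_{t-1})$ and use
\[
(G(x_t)-G(x_{t-1}))^\top\Delta_t\ge-\ell_1\|\Delta_t\|^2,\qquad
\theta(x_{t-1})-\theta(x_t)\ge-G(x_t)^\top\Delta_t-\tfrac{\ell_1}2\|\Delta_t\|^2 .
\]
This gives \eqref{eq:slope} and \eqref{eq:descent}. The remaining proofs are
unchanged, with $\Pi$ built from the eigenvectors of $B$.
\end{remark}

\subsection{Polyhedral local sets}
On a fixed polytope, Lemma~\ref{lem:levels} gives a faster rate for every index.

\begin{theorem}\label{th:poly}
Under the hypotheses of Theorem~\ref{th:main}, let $\Omega$ be a polytope with
$F$ nonempty faces, including $\Omega$ itself. With probability at least
$1-\delta$, for all $T\ge1$,
\[
\frac1T\sum_{t=1}^T\|\Delta_t\|\le
\frac{2FD}T\left(10n\chi+5+\log\frac{\bar\tau}{\underline\tau}\right)+\frac{6E}T .
\]
\end{theorem}
\begin{proof}
Fix a face $\Phi$ of dimension $d$. By the spectral theorem, its affine hull has
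orthonormal coordinates $u_1,\dots,u_d$ in which
$\theta=\text{const}+\sum_j\psi_j(u_j)$, with each $\psi_j$ a polynomial of
degree at most two. The range $U_j$ of $u_j$ on $\Phi$ is an interval of length
at most $D$.

At a point $x$ in the relative interior of $\Phi$, the cone $\mc N_\Omega(x)$ is
orthogonal to $\Phi$. Hence $\sigma(x)\le5\chi s$ forces each coordinate of $x$
into the interval
\[
U_j(s)\coloneqq\{u\in U_j\mid|\psi_j'(u)|\le5\chi s\}.
\]
The values of $\theta$ at all such points lie in one interval of length at most
$\sum_j\int_{U_j(s)}|\psi_j'|$. The relative interiors of the faces cover
$\Omega$, so
\[
\frac{|V(s)|}s\le\sum_\Phi\Big(\min\{D,4\bar\tau s\}
+\sum_j\int_{U_j(s)}\frac{|\psi_j'(u)|}s\,\mathrm du\Big).
\]
For fixed $u$, the sum of $|\psi_j'(u)|/s$ over those $s\in\mc S$ with
$u\in U_j(s)$ is at most $10\chi$. The integrals thus contribute at most
$10n\chi D$ per face. Splitting $\mc S$ at $D/(4\bar\tau)$, we also get
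\[
\sum_{s\in\mc S}\min\{D,4\bar\tau s\}\le2D+D\big(3+\log(\bar\tau/\underline\tau)\big).
\]
Neither bound depends on $s_*$. Insert them in Lemma~\ref{lem:levels} and let
$s_*\to0$.
\end{proof}

With constant parameters and $\sum_t\err(t)<\infty$, the trajectory has finite
length. The whole sequence $(x_t)$ then converges, and by \eqref{eq:slope} its
limit is stationary. It is a GNE if every $Q_i\succeq0$.

\section{Worst-case instances}\label{sec:lower}
In this section $c$, $\xi$ and $\tau=1/c-\xi$ are constant. Any polytope can
serve as $\Omega$: take large boxes as local sets, and use the inequalities of
the polytope as coupling constraints.

\subsection{Perfect reconstruction of the pseudo-gradients}
We show that the term $\Psi$ is attained. The iterates will turn around a circle
in $\ker Q$, while they advance slowly along a long arc in the negative
eigenspace. For index one, this motion is a helix.

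A \emph{spread path} of integer length $K$ is a unit-speed path
$p:[0,K]\to\R^3$ along edges of $\mathbb Z^3$, starting at a lattice point, such
that
\[
\|p(i)-p(j)\|^2\ge|i-j|/300\qquad\text{for all integers }i,j\in[0,K].
\]
It is self-avoiding, and its initial parts of integer length are spread.

\begin{lemma}\label{lem:path}
Let $a_1\ge a_2\ge a_3\ge0$ and $a_1\ge1$. The box $\prod_{j=1}^3[0,a_j]$
contains a spread path of length
\[
K\gtrsim\frac{a_1a_2}{\log^2\big(2+a_2/(1+a_3)\big)} .
\]
\end{lemma}
\begin{proof}
If $a_2<18$, a straight path of length $\lfloor a_1\rfloor$ suffices. Assume
$a_2\ge18$.

\emph{Rows.} A \emph{block} is a possibly degenerate lattice box, together with
a spread path inside it from its lowest corner to the opposite one. Given a
block of length $K$, an axis and an integer gap $g\ge1$, form a \emph{row} as
follows. From the end of the path, continue along the axis by a straight
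connector of length $g$. Then traverse backwards the mirror image of the path
in the plane bisecting the connector. Repeat until $m$ copies have been
traversed. The row has length $m(K+g)-g$. For odd $m$, it joins the lowest
corner of the enlarged box to the opposite one.

We claim that the row is spread if $K+g\le100g^2$. Consider the subpath between
two lattice points. If it contains $h\ge1$ complete connectors, its endpoints
are at distance at least $hg$. Its length is at most
\[
(h+1)K+(h+2)g\le3h(K+g)\le300(hg)^2,
\]
as required. Otherwise it meets at most one copy. If it lies within one copy or
one connector, the claim is clear. In the remaining case, it consists of a part
of a copy, with displacement $v$, and pieces of connectors of total length
$r\ge1$. Each copy is entered at its smallest coordinate along the axis and left
at its largest, so $v$ has a nonnegative component along the axis. The squared
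distance between the endpoints is then at least $\|v\|^2+r^2\ge\|v\|^2+r$. Since
the copy is spread, the claim follows.

\emph{Stages.} Start from a single point, with $K=0$ and $g=1$. For
$d\in\{2,3\}$, a \emph{$d$-stage} forms a row of nine copies with gap $g$ along
each of the first $d$ axes in turn, and then replaces $g$ by $g'=3^dg$. Each row
multiplies $K+g$ by nine. A stage therefore increases $(K+g)/g^2$ by
$(g'-g)/g'^2<1/g'$. Between stages we thus have
\[
1\le(K+g)/g^2\le9/8 .
\]
Before any row, $K+g\le81\cdot\frac98g^2<100g^2$, so all these paths are spread.

Perform $\alpha$ $3$-stages and then $\beta$ $2$-stages, which gives
$g=27^\alpha9^\beta$. A row changes one side $l$ of the box to $9l+8g$. By
induction, the first two sides are at most $(\beta+1)g$. The third is at most
$27^\alpha$, and it is zero if $\alpha=0$.

Take $\alpha\ge0$ maximal with $27^\alpha\le\max\{1,a_3\}$, and then $\beta\ge0$
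maximal with $(\beta+1)g\le a_2$. The block fits in $[0,a_2]^2\times[0,a_3]$, and
\[
a_2<18(\beta+1)g,\qquad 9^\beta\le54\,a_2/(1+a_3).
\]
In particular $g\ge9$, since $g=1$ would give $a_2<18$.

Finally, form a row of $m=\lfloor(a_1/a_2+1)/2\rfloor\ge a_1/(4a_2)$ copies along
the first axis, with gap $g$. Its first side is at most $(2m-1)a_2\le a_1$. Its
length is at least
\[
mg^2-g\ge mg^2/2\gtrsim a_1a_2/(\beta+1)^2,
\]
and $\beta+1\lesssim\log(2+a_2/(1+a_3))$.
\end{proof}

Next, we round the corners of the path.

\begin{lemma}\label{lem:smooth}
Let $p$ be a spread path of length $K\ge1$, and let
$Y(u)=4\int_u^{u+1/4}p$ for $u\in[0,K/2]$. Then $\|Y'\|\le1$ and $Y'$ is
$8$-Lipschitz. Moreover, for an absolute constant $\gamma\in(0,1]$,
\[
\|Y(u)-Y(v)\|^2\ge\gamma\min\{|u-v|,|u-v|^2\}.
\]
\end{lemma}
\begin{proof}
The first two claims follow from $Y'(u)=4(p(u+1/4)-p(u))$. Let $r=v-u>0$.

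If $r\le3/4$, then $(Y(v)-Y(u))/r$ is a weighted average of $p'$ over an interval
of length at most one. There $p'$ takes either one value or two orthogonal unit
values. Hence $\|Y(v)-Y(u)\|\ge r/\sqrt2$.

If $r>3/4$, put $l=\|p(v)-p(u)\|$. Points on equal or consecutive edges have
$l\ge r/\sqrt2$, and disjoint lattice edges are at distance at least one. So
$l\ge1/2$. As $\|Y-p\|\le1/8$, we get $\|Y(v)-Y(u)\|\ge l/2$. Rounding $u$ and
$v$ to the nearest integers gives $r\le1+300(l+1)^2\le2704\,l^2$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $Q$ be any symmetric matrix with $\dim\ker Q\ge3$. Let $c\ge2\ell_1$, $c>0$,
$\xi\in[0,1/c)$, $D>0$ and $T\ge1$. There are a vector $q$, a polytope $\Omega$ of
diameter at most $D$, and $x_0\in\Omega$ for which Algorithm~1 with perfect
reconstruction satisfies
\[
\frac1T\sum_{t=1}^T\|\Delta_t\|\gtrsim\frac{D\Psi}T .
\]
\end{theorem}
\begin{proof}
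Scaling $q$, $\Omega$ and $x_0$ by a common factor scales the iterates, so we may
take $D=3$. Let $e_0,e_1,e_2$ be orthonormal vectors in $\ker Q$. Set
$R=19/\gamma$ and $K=\lfloor\varepsilon\Psi\rfloor$, where $\varepsilon\in(0,1]$
is a small absolute constant fixed below.

If $K=0$, take $\Omega=[0,D]e_0$, $x_0=0$ and $q=-(D/\tau)e_0$. By
\eqref{eq:incl}, $\|\Delta_1\|=D\ge\varepsilon D\Psi$. From now on let $K\ge1$, so
that $K\ge\varepsilon\Psi/2$.

\emph{The path.} Put $a_j=\sqrt{\mu_j/(RK)}$ for $j=1,2,3$. We claim that
$a_1\ge1$ and that $\prod_j[0,a_j]$ contains a spread path of length $K$.

If $\mu_1^{1/3}\ge\Psi/2$, then $a_1^2\ge K^2/(8R\varepsilon^3)\ge K^2$ for small
$\varepsilon$, and a straight path works. Otherwise
$(\mu_1\mu_2)^{1/4}\ge\frac12\Psi\log(2+z)$, so
\[
a_1^2\ge a_1a_2\ge\frac{K\log^2(2+z)}{4R\varepsilon^2}\ge1
\]
for small $\varepsilon$. Since $K\ge\varepsilon\mu_1^{1/3}/2$, we also have
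\[
\frac{a_2}{1+a_3}\le\sqrt{\frac{\mu_2}{\mu_3+RK}}\le\sqrt{\frac{2z}\varepsilon},
\qquad\text{hence}\qquad
\log\Big(2+\frac{a_2}{1+a_3}\Big)\le2\log(2/\varepsilon)\log(2+z).
\]
Lemma~\ref{lem:path} now gives a spread path of length
$\gtrsim K/(R\varepsilon^2\log^2(2/\varepsilon))$, with an implied constant
independent of $\varepsilon$. For small $\varepsilon$ this length exceeds $K$, and
we keep an initial part.

\emph{The game.} Let $Y$ be the curve given by Lemma~\ref{lem:smooth}. It lies in
the same box, and $Y_j\equiv0$ if $a_j<1$. If $a_j\ge1$, then $\ell_j>0$; for
these $j$, choose orthonormal $u_j$ with $Qu_j=-\ell_ju_j$. Define
\[
P(u)\coloneqq e_1\cos u+e_2\sin u+\sum_{j:\,a_j\ge1}\frac{Y_j(u)}{a_j}\,u_j .
\]
Then $\|P'\|\le2$, $P'$ is $9$-Lipschitz, and the image of $P$ has diameter at
most $\sqrt7$.

Let $h=K/(2T)$. As $RK\le\mu_1\le T/2$, we have $h\le1$. Put $P_t=P(th)$ for
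$0\le t\le T$, and $d_t=P_t-P_{t-1}$. Then
\begin{equation}\label{eq:d}
\|d_t\|\le2h,\qquad\|d_j-d_t\|\le\min\{4h,\,9h^2|j-t|\}.
\end{equation}
The matrix $M=I+\xi Q$ has norm at most one on the span of the vectors $e_i$ and
$u_j$. For $\kappa>0$, define
\[
f_t=-\frac1\tau\sum_{j=1}^td_j^\top Md_j,\qquad
\omega_t=f_t-\tfrac12P_t^\top QP_t,\qquad
x_t=P_t+\kappa\omega_te_0,\qquad q=\frac{e_0}\kappa .
\]
Let $\Omega$ be the convex hull of $x_0,\dots,x_T$. By construction
$\theta(x_t)=f_t$, and $\Omega$ has diameter at most $3$ for small $\kappa$.

\emph{The iterates.} By \eqref{eq:incl}, Algorithm~1 generates the points $x_t$
provided that
\[
W_{t,t'}\coloneqq\big(\tau G(x_t)+M(x_t-x_{t-1})\big)^\top(x_{t'}-x_t)\ge0
\]
for all $1\le t\le T$ and $0\le t'\le T$ with $t'\ne t$. We have
\[
G(x_t)^\top(x_{t'}-x_t)=f_{t'}-f_t-\tfrac12(P_{t'}-P_t)^\top Q(P_{t'}-P_t),
\]
and $\tau\ell_j/a_j^2=2Rh$ whenever $a_j\ge1$. Therefore
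\[
W_{t,t'}=\Big[\tau(f_{t'}-f_t)+d_t^\top M(P_{t'}-P_t)\Big]
+Rh\|Y(t'h)-Y(th)\|^2
+\kappa^2(\omega_t-\omega_{t-1})(\omega_{t'}-\omega_t).
\]
Up to sign, the bracket equals $\sum_j(d_t-d_j)^\top Md_j$, summed over
$\min\{t,t'\}<j\le\max\{t,t'\}$. Let $r=h|t'-t|$. By \eqref{eq:d}, the bracket is
at most $18h\min\{r,r^2\}$ in absolute value. By Lemma~\ref{lem:smooth}, the next
term is at least $19h\min\{r,r^2\}$. Their sum is positive and independent of
$\kappa$. There are finitely many pairs $(t,t')$, so all $W_{t,t'}$ are positive
for small $\kappa$.

Finally, the circular component gives $\|\Delta_t\|\ge2\sin(h/2)\ge h/2$. Thus
$\sum_t\|\Delta_t\|\ge K/4\ge\varepsilon\Psi/8$.
\end{proof}

Any values $\ell_1\ge\ell_2\ge\ell_3\ge0$ are realized by six scalar agents, with
$Q=-\operatorname{diag}(\ell_1,\ell_2,\ell_3,0,0,0)$ or any rotation of it. In
that case $\chi\le3/2$, so Theorems~\ref{th:main} and~\ref{th:lower} agree on the
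term $\Psi$ up to an absolute constant. In particular, the rates in
\eqref{eq:rates} are sharp for every index $k\ge1$.

These are worst-case statements about Algorithm~1, and the polytope depends on
$T$, as Theorem~\ref{th:poly} requires. They also show that the factor $F$ in
Theorem~\ref{th:poly} cannot be replaced by a function of $n$ alone.

\subsection{Inexact estimate of the pseudo-gradients}
The term $E$ in \eqref{eq:main} is needed even for $Q=0$ and $q=0$. Indeed, the
scalar errors $\epsilon_t=(-1)^t\err(t)$, with $x_0=0$ and
$\Omega=[0,\xi\err(0)]$, give $\sum_t\|\Delta_t\|=E$. The logarithmic term is also
needed in a dimension-free bound, whatever constant multiplies $E$.

\begin{proposition}\label{prop:log}
Let $c>0$, $0<c\xi\le1/2$ and $C'>0$. There is $\gamma'>0$ such that, for
arbitrarily large $T$, some game with $0\preceq Q\preceq cI$ and $D=4$, and some
errors of nonincreasing norm, satisfy
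\[
\sum_{t=1}^T\|\Delta_t\|\ge C'E+\gamma'\log(T/2).
\]
\end{proposition}
\begin{proof}
Fix an integer $m$ with $\sqrt m/8\ge2C'+1$. For an integer $L\ge1$, take $n=Lm$
scalar agents, $T=2\cdot4^n$, $q=0$ and $x_0=0$. Let $Q$ be diagonal, with
$Q_j\in[0,c]$ chosen so that
\[
\frac{1+\xi Q_j}{1+Q_j/c}=\rho_j\coloneqq1-4^{-j}.
\]
This is possible because the ratio moves from $1$ to at most $3/4$ on $[0,c]$.

Split the agents into $L$ groups $\{pm+1,\dots,pm+m\}$, $0\le p<L$, and let
$t_j=4^{pm}$ for $j$ in group $p$. Define
\[
x_t^j=\rho_jx_{t-1}^j+\frac{\mathbf 1\{t\le t_j\}}{t_j\sqrt m},\qquad
\xi\epsilon_{t-1}^j=\Big(1+\frac{Q_j}c\Big)\frac{\mathbf 1\{t\le t_j\}}{t_j\sqrt m},
\]
and let $\Omega$ be the convex hull of $x_0,\dots,x_T$. Then \eqref{eq:incl} holds
with a zero normal vector. The function $\err(t)=\|\epsilon_t\|$ is
nonincreasing. Each group contributes at most $2$ to $E$, so $E\le2L$.

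To bound the diameter, fix $t\ge1$. The groups with $t_j\ge t$ contribute at most
$\sum_{i\ge0}16^{-i}<2$ to $\|x_t\|^2$. The last group with $t_j<t$ contributes at
most $1$. In the earlier groups $4t_j\le4^j<t$, so
$(x_t^j)^2\le\rho_j^{2(t-t_j)}\le\exp(-t4^{-j})$. These terms sum to at most
$\sum_{i\ge0}\exp(-4^i)<1$. Hence $\|x_t\|\le2$, and we may take $D=4$.

At time $4^j$, coordinate $j$ is at least
$\rho_j^{4^j}/\sqrt m\ge1/(4\sqrt m)$. During the rounds in $(4^j,2\cdot4^j]$, it
loses at least half of its value. These windows are disjoint, so
\[
\sum_t\|\Delta_t\|\ge\frac{Lm}{8\sqrt m}\ge(2C'+1)L\ge C'E+L .
\]
Since $L=\log(T/2)/(2m)$, the claim holds with $\gamma'=1/(2m)$.
\end{proof}

\section{Conclusion}
The worst-case rate of the personalized incentive scheme of \cite{FSG21} depends
on the number of directions in which the potential is nonconvex. The known rate
$T^{-1/2}$ improves to $T^{-2/3}$ for one direction and to $1/(\sqrt T\log T)$
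for two, and it is sharp from three on. On a fixed polytope the rate is $1/T$
for every index. In each case, with constant parameters, inexact learning adds
only a multiple of the mean reconstruction error.

We have not determined the best dependence on $\chi$, nor on the number of faces
in Theorem~\ref{th:poly}. Our lower bound also uses a three-dimensional kernel,
and leaves open the worst-case rate for a fixed nonsingular $Q$.

\end{document}
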